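# The Exponents of PAC Verification for Concatenated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Rothblum, Shafer and Yehudayoff separated verification from learning by placing $d$ thresholds side by side. Learning this class takes $\Omega(d)$ samples, while about $\sqrt d$ suffice to verify a loss within a factor 2 of optimal. We replace thresholds by any fixed class of finite VC dimension $v\ge1$ on a countable domain, and the factor 2 by any $\alpha\ge1$. Our bounds count samples as $d$ grows, at a fixed, sufficiently small additive error. We do not bound running time.

First, proper verification always takes $\Theta(d^{1-1/r})$ samples for an *integer* $2\le r\le v+1$, and every $r\ge2$ occurs. This holds whether the honest prover knows the distribution or only has samples, possibly with different values of $r$. Second, when the prover knows the distribution, $r$ lies between $t+1$ and $t+3$, where $t$ is the largest strength of the approximate block designs in the base class. Hence a $\sqrt d$ protocol with any factor $\alpha$ implies a $d^{3/4}$ protocol with factor 1. Third, in the same model, this is optimal. We construct a base class whose exponent is exactly $3/4$ for $\alpha<4/3$, exactly $2/3$ for $4/3\le\alpha<2$, and exactly $1/2$ for $\alpha\ge2$.

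## 1 Introduction

A client with little data wants to check that a classifier trained by someone else is nearly the best in its class. Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), henceforth GRSY, formalized this task as *PAC verification* and showed that it can need far fewer samples than learning.

Their example splits the domain into $d$ parts, each with its own threshold. For each part the prover sends a *certificate of loss*, showing that no threshold does well there. The verifier checks all the certificates together with $\tilde O(\sqrt d)$ samples, although most parts receive no sample at all.

The same construction applies to any kind of classifier, for instance when a separate model is trained for each of $d$ hospitals.

**Question 1 (Beyond thresholds).** *Which base classes give a quadratic saving? What other savings are possible, and what property of the class determines them?*

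The certificates of GRSY establish only half of the optimal loss. They asked whether this factor 2 can be removed, and for thresholds Mutreja and Shafer (2023) showed that it can.

**Question 2 (The value of slack).** *In general, what does it cost to turn 2-PAC verification into 1-PAC verification?*

### 1.1 Our Setting

A *base class* is a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with $\mathcal X$ countable, of VC dimension $1\le v<\infty$. Its *concatenation* is
$$\mathcal H^{\oplus d}=\{(i,x)\mapsto h_i(x):\ h_1,\dots,h_d\in\mathcal H\}.$$
This class has VC dimension $vd$, so learning it takes $\Theta(d)$ samples at fixed small error. We write $L_{\mathcal D}(h)$ for the 0-1 loss, and $L_{\mathcal D}(\mathcal G)=\inf_{h\in\mathcal G}L_{\mathcal D}(h)$.

**Definition 1.1 ($\alpha$-PAC verification, after GRSY).** A verifier with i.i.d. samples from $\mathcal D$ interacts with a prover, and then rejects or outputs a hypothesis $h$. Call $h$ *good* if $L_{\mathcal D}(h)\le\alpha L_{\mathcal D}(\mathcal G)+\varepsilon$. The protocol *$\alpha$-PAC verifies* $\mathcal G$ if for every $\mathcal D$:

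- **Completeness.** With the honest prover, a good hypothesis is output with probability at least $1-\delta$.
- **Soundness.** With any prover, a hypothesis that is not good is output with probability at most $\delta$.

The protocol is *proper* if every output hypothesis lies in $\mathcal G$.

An *informed* honest prover knows $\mathcal D$, as in Chiesa and Gur (2018). A *sampling* honest prover, as in GRSY, receives a finite number of samples, and this number does not depend on $\mathcal D$. Neither party is computationally restricted. We fix $\delta\in(0,1/3]$. Constants in sample bounds may depend on $\mathcal H,\alpha,\varepsilon,\delta$.

### 1.2 Overview of Results

The only possible exponents are $\frac12,\frac23,\frac34,\dots$.

**Theorem (Informal version of Theorems 2.3 and 3.1).** *Fix a base class, a factor $\alpha$, and either kind of prover. There is an integer $2\le r\le v+1$ such that, for every small enough $\varepsilon$, proper $\alpha$-PAC verification of $\mathcal H^{\oplus d}$ takes $\Theta(d^{1-1/r})$ verifier samples. One message suffices, and a sampling prover needs only $O(d\log d)$ samples.*

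*Every real semialgebraic class of bounded complexity has $r=2$. Graphs of polynomials of degree less than $v$ over $\overline{\mathbb F}_p$ have $r=v+1$.*

Thus concatenation always makes verification polynomially cheaper than learning. The VC dimension does not determine the saving: non-vertical lines in the plane give $\sqrt d$ over $\mathbb Q$ and $d^{2/3}$ over $\overline{\mathbb F}_p$.

*Proof idea.* With about $d^{1-1/r}$ samples, some parts receive $r$ examples. This lets the verifier evaluate, on average over the parts, any bounded degree-$r$ polynomials in their distributions. We take certificates to be such polynomials lying below the optimal loss. If good certificates do not exist, duality gives a mixture of low-loss distributions that $r$ examples cannot tell from a high-loss one. The match is arbitrarily precise, so the verifier must wait for $r+1$ examples in one part. ∎

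Next we define the *design dimension* $\mathrm{des}(\mathcal H)$. Roughly, it is the largest $t$ for which the sets where hypotheses differ from a fixed hypothesis contain approximate $t$-designs with negligibly small blocks.

**Theorem (Informal version of Theorem 4.2).** *For informed provers and every $\alpha$, we have $\mathrm{des}(\mathcal H)+1\le r\le\mathrm{des}(\mathcal H)+3$. In particular, slack changes $r$ by at most 2.*

*Proof idea.* A hard mixture puts constant mass on a tiny random block, and uses its other mass as camouflage. We show that if the mixture looks independent on $t+2$ examples, then after conditioning, the blocks alone look independent on $t$ examples. The two extra examples are used to count 4-cycles. ∎

All three values in this range occur, even for a single class.

**Theorem (Informal version of Theorem 5.1).** *Some base class of VC dimension at most 6 has the following verifier sample complexity, for informed provers and small enough $\varepsilon$.*

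| Slack | $1\le\alpha<4/3$ | $4/3\le\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|
| Samples | $\Theta(d^{3/4})$ | $\Theta(d^{2/3})$ | $\Theta(d^{1/2})$ |

*If a finite base class is chosen for each $d$, the same bounds hold with a prover that uses $\mathrm{poly}(d)$ samples.*

*Proof idea.* The hypotheses are sparsely chosen cliques in a random graph of density $1/4$. A distribution with the correct edge density can hide half its mass on a clique. One with all 3-vertex statistics correct can hide a quarter. One with the correct 4-vertex statistics can hide almost nothing. ∎

### 1.3 Related Works

Besides their protocol, GRSY exhibit classes for which proper verification is nearly as costly as learning, and they ask for dimension-like quantities that govern verification. Mutreja and Shafer (2023) prove that the square root of the VC dimension is always a lower bound. They match it for unions of $d$ intervals, with $O(d^2\log d)$ prover samples. Bun, Desai, and Ferreira Pinto (2026) relate verification with informed provers to identity testing against a class of distinguishers. They determine the cost of the latter up to a quadratic gap, and give a protocol for disjoint unions of rectangles. For a general concatenation, these results leave the range between $\sqrt d$ and $d$ open.

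Gur et al. (2024) study provers with membership queries. Herman and Rothblum (2022, 2025) study proofs for properties of distributions, including the prover's sample cost.

Several of our tools are borrowed:

- Lower bounds in which a cheating prover imitates the honest one appear in Chiesa and Gur (2018) and in GRSY.
- Exponents $1-1/r$ arise from moment matching in Raskhodnikova, Ron, Shpilka, and Smith (2009). The duality between moment matching and polynomial estimators is used by Wu and Yang (2016) and Polyanskiy and Wu (2019).
- That 4-cycles force quasirandomness, while triangles do not, is due to Chung, Graham, and Wilson (1989). Our energy argument follows Alon, Fischer, Krivelevich, and Szegedy (2000).
- Claim 3.3 adapts the halfspace containers of Braverman, Kol, Moran, and Saxena (2021). Alon, Haussler, and Welzl (1987) showed that finite planes lack the partitions available in real geometry.

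### 1.4 Preliminaries

Let $\mathcal Z=\mathcal X\times\{0,1\}$ and $\mathrm{Dis}(h,h')=\{x:h(x)\ne h'(x)\}$. The norm $\|\cdot\|$ on measures is $\ell_1$, and $D^t$ is the $t$-fold product. A *mixture* is a random distribution taking finitely many values. For bounded $\varphi:\mathcal Z^r\to\mathbb R$, write $\varphi(D)=\langle\varphi,D^r\rangle$ for its expectation.

**Fact 1.2 (Vapnik & Chervonenkis, 1971).** For a family of sets of VC dimension $k$, a sample of size $k\cdot\mathrm{poly}(1/\gamma)$ estimates all their masses to within $\gamma$, with probability at least $1-\gamma$. Boolean combinations of boundedly many such sets also have bounded VC dimension.

**Fact 1.3 (Haussler, 1995).** For any distribution $\mu$, a class of VC dimension at most $v$ contains a $\theta$-cover for the distance $\mu(\mathrm{Dis}(h,h'))$ of size at most $\mathrm{Cov}(\theta)$, a number depending only on $v$ and $\theta$.

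For a measure $\rho$ of mass at most 1 and a bounded kernel $e(x,y)$, put
$$\|e\|_\square=\sup_{U,U'}\Big|\int_{U\times U'}e\,d\rho^2\Big|,\qquad C_4(e;\rho)=\iint\Big(\int e(x,y)e(x',y)\,d\rho(y)\Big)^2d\rho(x)\,d\rho(x').$$

**Fact 1.4 (Frieze & Kannan, 1999; see Lovász, 2012).**

(i) $\|e\|_{\rm op}^4\le C_4(e;\rho)\le4\|e\|_\infty^3\|e\|_\square$, with the operator norm taken on $L^2(\rho)$.

(ii) If $|e|\le1$, there is a partition into a number of cells depending only on $\kappa$, such that subtracting from $e$ its averages on pairs of cells leaves cut norm at most $\kappa$.

### 1.5 Organization of this Paper

Section 2 shows that certificates determine the exponent, and Section 3 constructs certificates. Section 4 treats the design dimension. Section 5 gives the class with three exponents.

## 2 Certificates of Loss Determine the Exponent

**Definition 2.1.** A *certificate of order $r$* is a bounded function $\varphi:\mathcal Z^r\to\mathbb R$ such that $\varphi(D')\le L_{D'}(\mathcal H)$ for every distribution $D'$ on $\mathcal Z$.

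**Definition 2.2.** $\mathcal H$ is *$(\alpha,r)$-certifiable* if for every $\gamma>0$ there is $B$ such that every $D$ has a certificate $\varphi$ of order $r$ with $|\varphi|\le B$ and
$$\alpha\,\varphi(D)\ge L_D(\mathcal H)-\gamma.\tag{1}$$
It is *$(\alpha,r)$-certifiable from samples* if for every $\gamma>0$ there are $B,N$ and order-$r$ certificates $(\varphi_S)_{S\in\mathcal Z^N}$, bounded by $B$, such that for every $D$, (1) holds in expectation over $S\sim D^N$.

Let $r_\alpha(\mathcal H)$ and $r^{\rm s}_\alpha(\mathcal H)$ be the least $r\ge2$ with the respective properties.

Both properties persist when $r$ or $\alpha$ increases, and $r_\alpha\le r^{\rm s}_\alpha$. Claim 3.2 shows that both numbers are finite.

**Theorem 2.3.** *For every base class $\mathcal H$ and $\alpha\ge1$ there is $\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$, the optimal verifier sample complexity of proper $\alpha$-PAC verification of $\mathcal H^{\oplus d}$ is $\Theta(d^{1-1/r})$. Here $r=r_\alpha(\mathcal H)$ for informed provers and $r=r^{\rm s}_\alpha(\mathcal H)$ for sampling provers.*

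*The upper bounds hold for all $\varepsilon>0$, use one message, and in the sampling case use $O(d\log d)$ prover samples.*

### 2.1 From Certificates to Protocols

**Claim 2.4.** *Let $r\ge2$ and $\gamma=\varepsilon/(30\alpha)$. Suppose certificates as in Definition 2.2 exist for this $\gamma$, with bound $B$. Then $\mathcal H^{\oplus d}$ has a proper one-message protocol with $O(d^{1-1/r})$ verifier samples. If the certificates come from $N$ samples, the prover needs $O(d(N\log d+v))$ samples. The constants depend only on $r,\alpha,\varepsilon,\delta,B$.*

*Proof.* Let part $i$ have weight $w_i$ and conditional distribution $D_i$. The optimal loss is $L^*=\sum_iw_iL_{D_i}(\mathcal H)$.

The polynomial $q(u)=u^r-ru+r-1$ is positive on $[0,\infty)$ except at $u=1$, and $q(u)/u^r\to1$. So we can choose $C$ with
$$|u^r-u|+\gamma u^r\le2\gamma+Cq(u)\qquad\text{for all }u\ge0.\tag{2}$$
Choose $\xi\in(0,1)$ such that $|u-1|\le\xi$ implies $Cq(u)+B|u^r-u|\le\gamma$ and $u^r\le2$. Set $M=\lceil4d/(\gamma\xi)\rceil$, $m=AM^{1-1/r}$ and $\lambda=m/M$, where $A$ is a large constant.

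The parties fix countable lists of hypotheses and of certificates bounded by $B$, and messages refer to these lists. Lists that serve a countable dense set of distributions, or all finite samples, suffice.

> **Protocol 1.**
> 1. The prover sends $h\in\mathcal H^{\oplus d}$, integers $k_i\ge0$ with $\sum_ik_i\le2M$, and a certificate $\varphi_i$ for each $i$ with $k_i>0$.
> 2. The verifier gives part $i$ exactly $k_i$ *slots*. It draws $\mathrm{Poisson}(m)$ samples, rejecting if this number exceeds $2m$. Each sample goes to a uniform slot of its part, or is discarded if there is none.
> 3. Let slot $j$ belong to part $i(j)$ and hold $n_j$ samples. Let $T_j$ be the sum of $\varphi_{i(j)}-C$ over ordered $r$-tuples of distinct samples in the slot. The verifier computes
> $$\hat F=\frac1M\sum_j\Big(\frac{T_j}{\lambda^r}+\frac{Crn_j}{\lambda}-C(r-1)\Big).$$
> 4. With $O(1)$ fresh samples it computes an estimate $\hat L$ of $L_{\mathcal D}(h)$. It outputs $h$ if $\hat L\le\alpha\hat F+\varepsilon/2$, and otherwise rejects.

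The cutoff in Step 2 applies with probability at most $\delta/4$ and only causes rejection, so we analyze the protocol without it.

**Concentration.** Put $u_j=Mw_{i(j)}/k_{i(j)}$. The slots are independent, with $n_j\sim\mathrm{Poisson}(\lambda u_j)$. Hence
$$F:=\mathbb E\hat F=\frac1M\sum_j\big(u_j^r\,\varphi_{i(j)}(D_{i(j)})-Cq(u_j)\big).$$
Grouping pairs of tuples by the number $k$ of samples they share gives
$$\operatorname{Var}T_j\le(B+C)^2\sum_{k=1}^r\binom rk^2k!\,(\lambda u_j)^{2r-k}.$$
Let $W=1+\frac1M\sum_ju_j^r$. Since $2r-k\ge r$, we have $\sum_ju_j^{2r-k}\le(MW)^{2-k/r}$. Thus $\sum_jT_j/(M\lambda^r)$ has variance $O(W^2/A)$. The term linear in the $n_j$ has variance at most $(Cr)^2/m$. For large $A$, with probability at least $1-\delta/2$,
$$|\hat F-F|\le\gamma W\qquad\text{and}\qquad|\hat L-L_{\mathcal D}(h)|\le\gamma.$$
Assume these inequalities hold.

**Soundness.** By the certificate property and (2),
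$$\hat F\le F+\gamma W\le\gamma+\frac1M\sum_j\big(u_jL_{D_{i(j)}}(\mathcal H)+2\gamma\big)\le L^*+5\gamma.$$
So an accepted $h$ has loss at most $\alpha L^*+6\alpha\gamma+\varepsilon/2\le\alpha L^*+\varepsilon$.

**Completeness.** The prover estimates the weights with $O(d\log d)$ samples. With high probability, $\hat w_i=(1\pm\xi/4)w_i$ whenever $w_i\ge\gamma/(2d)$, and $\hat w_i<\gamma/d$ otherwise. It sets $k_i=\lceil M\hat w_i\rceil$ if $\hat w_i\ge\gamma/d$, and $k_i=0$ otherwise. Then all $|u_j-1|\le\xi$, and the dropped parts have total weight at most $2\gamma$.

For each kept part it averages the certificates obtained from $O(\log d)$ batches of $N$ samples. An average of certificates is a certificate. By Hoeffding's inequality, with high probability $\alpha\varphi_i(D_i)\ge L_{D_i}(\mathcal H)-2\gamma$ for all kept $i$. It also finds $h$ of loss at most $L^*+\gamma$ from $O(vd)$ samples. Together these steps fail with probability at most $\delta/4$. An informed prover obtains the same guarantees directly.

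Now $W\le5$ and $F\ge\sum_{k_i>0}w_i\varphi_i(D_i)-2\gamma$. Therefore $\alpha\hat F\ge L^*-4\gamma-7\alpha\gamma$, while $\hat L\le L^*+2\gamma$. Since $13\alpha\gamma\le\varepsilon/2$, the verifier accepts. ∎

### 2.2 From Forgeries to Lower Bounds

**Definition 2.5.** A *forgery of order $t$, gap $\gamma$ and error $\eta$* consists of a mixture $D$, a sample $S\sim D^N$, and a mixture $D'$ for each value of $S$, such that
$$\mathbb E_S\big\|\mathbb E[D'^t\mid S]-\mathbb E[D^t\mid S]\big\|\le\eta,\qquad\alpha\,\mathbb EL_{D'}(\mathcal H)\le\mathbb EL_D(\mathcal H)-\gamma.$$
The forgery is *plain* if $D$ is deterministic and there is no sample $S$.

**Claim 2.6.** *If $\mathcal H$ is not $(\alpha,t)$-certifiable, then for some $\gamma>0$ it has plain forgeries of order $t$, gap $\gamma$ and arbitrarily small error. If it is not $(\alpha,t)$-certifiable from samples, then for some $\gamma>0$ it has forgeries of order $t$, gap $\gamma$ and arbitrarily small error for every $N$.*

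*Proof.* For $Q\in\ell_1(\mathcal Z^t)$ define
$$G_B(Q)=\inf_{\text{mixtures }D'}\big(\mathbb EL_{D'}(\mathcal H)+B\|\mathbb ED'^t-Q\|\big).$$
This function is convex and $B$-Lipschitz, so at each $Q$ it has a subgradient $g$ with $|g|\le B$. Suppose $Q=\mathbb ED^t$ for some mixture $D$, so that $0\le G_B(Q)\le1$. Put $\varphi=g-\langle g,Q\rangle+G_B(Q)$. For every distribution $D'$,
$$\varphi(D')\le G_B(D'^t)\le L_{D'}(\mathcal H).$$
So $\varphi$ is a certificate with $|\varphi|\le2B+1$ and $\langle\varphi,Q\rangle=G_B(Q)$.

Let $\gamma$ witness the failure of Definition 2.2. In the first case, for every $B$ some $D$ has $\alpha G_B(D^t)<L_D(\mathcal H)-\gamma$. A near-optimal mixture in the definition of $G_B$ is then a plain forgery with error at most $1/B$.

In the second case fix $B$ and $N$. The families $(\varphi_S)$ of certificates bounded by $2B+1$ form a convex set, compact under pointwise convergence. For each $D$, the payoff $\alpha\mathbb E_S\varphi_S(D)-L_D(\mathcal H)$ is affine and continuous in the family. Every family has payoff below $-\gamma$ for some $D$, and by compactness finitely many $D$ suffice.

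The minimax theorem gives a mixture $D$ against which every family has expected payoff below $-\gamma$. Taking $\varphi_S$ to be the certificate above for $Q_S=\mathbb E[D^t\mid S]$ yields
$$\alpha\,\mathbb E_SG_B(Q_S)<\mathbb EL_D(\mathcal H)-\gamma.$$
Choose a near-optimal mixture for each $Q_S$. Again the error is at most $1/B$. ∎

**Claim 2.7.** *Let $\varepsilon\le\gamma/4$, and let $d$ be large in terms of $\alpha,\gamma,t$. Suppose there is a forgery of order $t$, gap $\gamma$ and error $1/(50d)$. Then any proper protocol for $\mathcal H^{\oplus d}$ whose prover uses at most $N$ samples needs more than $d^{t/(t+1)}/20$ verifier samples.*

*If the forgery is plain, this also holds for informed provers. If in addition the label under $D$ is an independent fair coin, it holds for improper protocols.*

*Proof.* Draw independent copies $(D_i,S_i,D_i')$ for $i\in[d]$, and give each part weight $1/d$. In the *real* experiment part $i$ has distribution $D_i$, and in the *forged* experiment it has $D_i'$.

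In both experiments, run the honest prover on samples obtained by choosing a uniform part $i$ and taking the next entry of $S_i$. In the plain case, simply run it as if every part had distribution $D$. This is honest behavior in the real experiment and a legal cheating strategy in the forged one.

Let $\ell=\mathbb EL_D(\mathcal H)$. With probability at least $0.99$ each, the real optimum is at least $\ell-\gamma/8$, and $\alpha$ times the forged optimum is at most $\ell-7\gamma/8$. After the interaction, use $O(1/\gamma^2)$ more samples to estimate the loss of the output within $\gamma/8$, with confidence $0.99$.

Consider the event that the verifier accepts and the estimate is at least $\ell-\gamma/4$. By completeness and properness, its real probability is at least $2/3-0.02$. (With fair-coin labels every function has loss $\ell=1/2$, so properness is not needed.) By soundness, its forged probability is at most $1/3+0.02$.

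If the claimed bound fails, the total number of samples, excluding the prover's, is $m\le d^{t/(t+1)}/10$. Some part receives more than $t$ of them with probability at most $m^{t+1}/d^t\le0.01$. Condition on part indices for which this does not happen. By independence across parts, the two joint laws of these samples and $S_1,\dots,S_d$ are within total variation distance $0.01$. So the event's two probabilities differ by at most $0.02$, a contradiction. ∎

*Proof of Theorem 2.3.* The upper bounds are Claim 2.4. For $r>2$, apply Claims 2.6 and 2.7 with $t=r-1$.

For $r=2$, pick a point $x$ on which two hypotheses differ. Let $D$ be uniform on $\{x\}\times\{0,1\}$, and let $D'$ be the point mass at a uniform one of these two examples. This is a plain forgery of order 1, gap $1/2$ and error 0, so Claim 2.7 applies. ∎

## 3 Existence of Certificates

A class on a countable set $\mathcal X\subseteq\mathbb R^n$ is *semialgebraic of bounded complexity* if, for some $k$, each hypothesis is a function of the signs $(+,0,-)$ of $k$ polynomials of degree at most $k$. Halfspaces and ReLU classifiers of a fixed architecture are examples.

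**Theorem 3.1.** *For every $\alpha\ge1$:*

*(i) Every base class has $r_\alpha\le r^{\rm s}_\alpha\le v+1$.*

*(ii) Every semialgebraic base class of bounded complexity has $r_\alpha=r^{\rm s}_\alpha=2$.*

*(iii) The class of graphs of univariate polynomials of degree less than $v$ over $\overline{\mathbb F}_p$ has VC dimension $v$ and $r_\alpha=r^{\rm s}_\alpha=v+1$.*

Parts (i) and (ii) follow from Claims 3.2 and 3.3. Part (iii) is proved in Section 4.1.

### 3.1 Warm-Up: Penalties

A *penalty* is a bounded function $\Pi$ on $\mathcal Z^r$ with $\Pi(D')\ge0$ for every $D'$. Its *cost* is its value at the true distribution $D$. We use one rule repeatedly:

> If $\psi(D')\le1$ for all $D'$, and $\psi(D')\le L_{D'}(\mathcal H)$ whenever each of $\Pi_1(D'),\dots,\Pi_k(D')$ is at most 1, then $\psi-\sum_i\Pi_i$ is a certificate.

Indeed, if some penalty exceeds 1, the difference is negative.

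To *pin* a set $E$ at value $a$ with accuracy $\tau$ is to use the order-2 penalty $(D'(E)-a)^2/\tau^2$. For thresholds, pinning the two sets in a GRSY certificate gives a certificate of order 2.

To certify from samples, it suffices to always produce a certificate bounded by some $B$, which satisfies (1) with error $O(\gamma)$ with probability $1-O(\gamma)$. One then estimates its value on further samples, and replaces it by 0 if the estimate is negative.

### 3.2 Classes of Finite VC Dimension

**Claim 3.2.** *Every base class is $(1,v+1)$-certifiable from samples.*

*Proof.* Set
$$s=v+1,\qquad\theta=\frac{\gamma^s}{5s2^s},\qquad\theta'=\frac{\gamma\theta}{2s4^s\,\mathrm{Cov}(\theta)}.$$
Measure distances between hypotheses on the prover's sample. Take a $\theta'$-cover of $\mathcal H$, call its members *centers*, and let $c(h)$ be a center nearest to $h$.

For each tuple $\sigma$ of fewer than $s$ labeled points, take a $\theta$-cover $\mathcal C_\sigma$ of the hypotheses consistent with $\sigma$. Put
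$$R_\sigma=\bigcup_{f\in\mathcal C_\sigma}\mathrm{Dis}(f,c(f)).$$
Let $\beta(x_1,\dots,x_s)$ indicate that $x_j\in R_\sigma$ for some $I\subsetneq[s]$, some labeling $\sigma$ of $(x_i)_{i\in I}$, and some $j\notin I$.

Use the penalty $\beta/\theta$. Also pin the error set of each center, and the disagreement set of each pair of centers, at their empirical masses with accuracy $\theta$. Let $\psi$ be the least empirical loss of a center, minus $2\gamma$.

**Value.** The number of pins is bounded independently of the sample size. By Fact 1.2, for a large enough sample the following hold with probability $1-\gamma$:

- The pins cost at most $\gamma$ in total.
- $\psi\ge L_D(\mathcal H)-3\gamma$.
- Every $R_\sigma$ has true mass at most $2\theta'\mathrm{Cov}(\theta)$, so $\beta(D)\le\gamma\theta$.

Then the value at $D$ is at least $L_D(\mathcal H)-5\gamma$.

**Validity.** Suppose all penalties are at most 1 at $D'$, and let $\mu'$ be its marginal. Fix $h\in\mathcal H$, put $c=c(h)$, and draw $x_1,\dots,x_s$ independently from $\mu'$. For $I\subsetneq[s]$, let $\sigma$ be the labeling of $(x_i)_{i\in I}$ by $h$, and choose $f_I\in\mathcal C_\sigma$ within $\theta$ of $h$.

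The centers $c(f_I)$ and $c$ are within empirical distance $3\theta$, hence within $\mu'$-distance $4\theta$. Also, $f_I$ does not depend on $x_j$ for $j\notin I$. So, except with probability $\theta+4s2^s\theta\le\gamma^s$,
$$f_I(x_j)=c(f_I)(x_j)=c(x_j)\qquad\text{for all }I\text{ and all }j\notin I.$$
If in addition every $x_j$ lay in $\mathrm{Dis}(h,c)$, then $h$ and the $f_I$ would realize all $2^s$ patterns. This is impossible, so $\mu'(\mathrm{Dis}(h,c))^s\le\gamma^s$. Hence $L_{D'}(h)\ge L_{D'}(c)-\gamma\ge\psi$. ∎

### 3.3 Semialgebraic Classes

**Claim 3.3.** *Every semialgebraic class of bounded complexity is $(1,2)$-certifiable from samples.*

*Proof.* Map each point to its vector of monomials in $\mathbb R^e$, so that polynomials become linear forms. Draw a sample $S$. For each sign pattern on $S$, the forms that obey it, with strict inequalities relaxed, make up a polyhedral cone. Fix generators for each cone. Their number is bounded in terms of $|S|$ and $e$.

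By Carathéodory's theorem, each form $a$ is a combination, with positive coefficients, of a set $T$ of at most $e$ generators of its own cone. Let $U_T$ be the set of points at which some member of $T$ is positive and another is negative. Outside $U_T$, the set $T$ determines the sign of $a$. Moreover, $U_T$ contains no point of $S$.

The *type* $\tau$ of a hypothesis consists of its $k$ sets $T$ and its function of the signs. There are boundedly many types. Hypotheses of type $\tau$ agree outside the union $U_\tau$ of its $k$ sets $U_T$. These unions belong to a family whose VC dimension depends only on $k$ and $e$. So for large $|S|$, with probability $1-\gamma$, all have mass at most $\gamma$.

Choose one hypothesis $h_\tau$ of each type. Pin its error set and $U_\tau$, with accuracy $\gamma$, at their frequencies $\ell_\tau$ and $u_\tau$ in a second sample. The constant $\psi=\min_\tau(\ell_\tau-u_\tau)-2\gamma$ satisfies the rule of Section 3.1. If the second sample is large enough, the value at $D$ is at least $L_D(\mathcal H)-O(\gamma)$ with probability $1-2\gamma$. ∎

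## 4 The Design Dimension

**Definition 4.1.** A *$(t,\eta)$-design* in $\mathcal H$ consists of a distribution $\mu$ on $\mathcal X$, a hypothesis $h_0\in\mathcal H$, and a finitely valued random pair $(h,p)$. Here $h\in\mathcal H$, and $p$ is a distribution supported on the *block* $\mathrm{Dis}(h,h_0)$. We require
$$\mu(\mathrm{Dis}(h,h_0))\le\eta\ \text{ always},\qquad\|\mathbb Ep^t-\mu^t\|\le\eta.$$
The *design dimension* $\mathrm{des}(\mathcal H)$ is the largest $t\ge2$ such that $(t,\eta)$-designs exist for all $\eta>0$, or 1 if there is no such $t$.

Classical $t$-designs give examples when their blocks are large in size and small relative to the point set.

**Theorem 4.2.** *For every base class and every $\alpha\ge1$,*
$$\mathrm{des}(\mathcal H)+1\le r_\alpha(\mathcal H)\le r_1(\mathcal H)\le\mathrm{des}(\mathcal H)+3.$$

### 4.1 Designs Are Forgeries

**Claim 4.3.** *A $(t,\eta)$-design with $\eta\le1/(2\alpha)$ gives a plain forgery of order $t$, gap $1/4$ and error $\eta$, with fair-coin labels. Consequently $r_\alpha\ge\mathrm{des}(\mathcal H)+1$.*

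*Proof.* Let $D$ be $\mu$ with a fair-coin label. Under $D'$, with probability $1/2$ draw $x\sim p$ and label it $1-h_0(x)$. Otherwise draw $x\sim\mu$ and label it $h_0(x)$.

Then $L_{D'}(h)\le\eta/2$ and $L_D(\mathcal H)=1/2$. Replacing $p$ by $\mu$ turns $D'$ into $D$. Conditioning on the branch taken by each example therefore gives $\|\mathbb ED'^t-D^t\|\le\eta$.

An order-$t$ certificate bounded by $B$ has $\varphi(D)\le\mathbb E\varphi(D')+B\eta\le(B+1)\eta$. For small $\eta$ this violates (1) with $\gamma=1/4$. ∎

*Proof of Theorem 3.1(iii).* Interpolation shatters $v$ points with distinct first coordinates. Since $v$ points of a graph determine the polynomial, no $v+1$ points are shattered.

For a finite subfield $\mathbb F_q$, let $\mu$ be uniform on $\mathbb F_q^2$, and let $h_0$ be the graph of a constant outside $\mathbb F_q$. Take a uniform polynomial over $\mathbb F_q$ of degree less than $v$, with the uniform distribution on its graph in $\mathbb F_q^2$. Its values at $v$ distinct inputs are independent and uniform, so this is a $(v,v^2/q)$-design. Let $q\to\infty$ and apply Claims 4.3 and 3.2. ∎

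### 4.2 Removing the Camouflage

In this subsection all objects depend on an index $n\to\infty$. We are given $t\ge2$, distributions $\mu$ and mixtures $P$ on $\mathcal X$ with
$$\|\mathbb EP^{t+2}-\mu^{t+2}\|=o(1).\tag{3}$$
*Deterministic* means not depending on the randomness of $P$. *Bounded* means bounded independently of $n$.

**Claim 4.4.** *For deterministic $f:\mathcal X^t\to[-1,1]$, we have $\mathbb E|\langle f,P^t\rangle-\langle f,\mu^t\rangle|=o(1)$.*

*Proof.* Replace $P$ by $\mu$ one coordinate at a time. Each difference has the form $\iint a(x,y)\,dP(x)\,dP^j(y)$, where $j<t$, $|a|\le2$, and $\int a(x,y)\,d\mu(x)=0$ for all $y$. Its square is at most $\int(\int a\,dP)^2dP^j$. This is an integral in $j+2$ variables that vanishes for $P=\mu$. By (3), its expectation is $o(1)$. ∎

**Claim 4.5.** *Let $j\le t-1$ and $\kappa>0$, and let $a:\mathcal X\times\mathcal X^j\to[-1,1]$ be deterministic. There is a deterministic partition of $\mathcal X$, of size bounded in terms of $j$ and $\kappa$, such that*
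$$\mathbb E\sup_u\int\Big|\int a(x,y)u(x)\,dP(x)\Big|\,dP^j(y)\le\kappa+o(1).$$
*The supremum is over $u:\mathcal X\to[-1,1]$ whose $P$-integral on every cell is zero.*

*Proof.* We induct on $j$. For $j=0$, partition by the value of $a$ into intervals of length $\kappa$.

For $j\ge1$ write $y=(z,y')$ with $y'\in\mathcal X^{j-1}$. For each $y'$, apply Fact 1.4 to $a(\cdot,\cdot,y')$ under $\mu$. This gives
$$a(x,z,y')=\sum_{i=1}^kb_i(x,y')\,c_i(z,y')+e_{y'}(x,z),$$
where $k$ depends only on $\kappa$, $|b_i|,|c_i|\le1$, $|e_{y'}|\le2$, and $C_4(e_{y'};\mu)\le(\kappa/2)^4$.

The quantity $\int C_4(e_{y'};P)\,dP^{j-1}(y')$ is an integral in $j+3\le t+2$ variables. By (3), its expectation is at most $(\kappa/2)^4+o(1)$. By Fact 1.4(i) and Jensen's inequality, the term $e_{y'}$ contributes at most $\kappa/2+o(1)$.

Apply the induction hypothesis to each $b_i$ with error $\kappa/(2k)$, and take the common refinement. ∎

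**Claim 4.6.** *Let $w:\mathcal X\to[0,1]$ be a random function on the same finite probability space as $P$, and let $E$ be an event of probability at least a constant $\pi>0$. For every $\kappa>0$ there are an index $n$, an event $E'\subseteq E$ of positive probability, and a deterministic $\bar w:\mathcal X\to[0,1]$ with*
$$\big\|\mathbb E[(wP)^t\mid E']-(\bar w\mu)^t\big\|\le\kappa.$$

*Proof.* Put $\zeta=\kappa\pi/(4t)$. For a deterministic partition $\mathcal P$, let $w_{\mathcal P}$ be the conditional expectation of $w$ under $P$, taken to be 0 on null cells. The *energy* of $\mathcal P$ is $\mathbb E\int w_{\mathcal P}^2\,dP\in[0,1]$.

Pass to a subsequence on which, for every $M$, the supremum of the energy over partitions with at most $M$ cells converges, say to $e_M$. Choose $M$ with $e_M\ge\sup_{M'}e_{M'}-\zeta^2$. Choose $\mathcal P$ with at most $M$ cells and energy $e_M-o(1)$. By the Pythagorean theorem, every deterministic refinement $\mathcal Q$ of bounded size satisfies
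$$\mathbb E\int|w_{\mathcal Q}-w_{\mathcal P}|\,dP\le\zeta+o(1).\tag{4}$$

Round $w_{\mathcal P}$ down to multiples of $\zeta$. The possible outcomes $\bar w_1,\dots,\bar w_J$ are bounded in number, and they split $E$ into events $E_1,\dots,E_J$. Define the signed measures
$$\nu_i=\mathbb E\big[\mathbb 1_{E_i}\big((wP)^t-(\bar w_i\mu)^t\big)\big],$$
and let $f_i$ be the sign of $\nu_i$, a deterministic function.

Apply Claim 4.5 with error $\zeta/J$ to each $f_i$ and each choice of distinguished coordinate. Let $\mathcal Q$ be the common refinement of these partitions and $\mathcal P$. We bound $\sum_i\|\nu_i\|=\sum_i\langle f_i,\nu_i\rangle$ by three replacements.

1. Replace $w$ by $w_{\mathcal Q}$, one coordinate at a time. By Claim 4.5 with $u=w-w_{\mathcal Q}$, the total change is at most $t\zeta+o(1)$.
2. On $E_i$, replace $w_{\mathcal Q}$ by $\bar w_i$. By (4) and the rounding, the total change is at most $2t\zeta+o(1)$.
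3. Replace $P$ by $\mu$. By Claim 4.4 applied to $f_i\cdot\bar w_i^{\otimes t}$, the total change is $o(1)$.

Thus $\sum_i\|\nu_i\|\le\kappa\pi\le\kappa\sum_i\mathbb P[E_i]$ for large $n$. Some $E_i$ of positive probability has $\|\nu_i\|\le\kappa\mathbb P[E_i]$. ∎

### 4.3 Proof of Theorem 4.2

Only the last inequality remains. Let $t\ge2$, and suppose $\mathcal H$ is not $(1,t+2)$-certifiable. We construct a $(t,\eta)$-design for every $\eta\in(0,1)$. For $t=\mathrm{des}(\mathcal H)+1$ this is a contradiction, which proves the inequality.

Claim 2.6 gives plain forgeries $(D,D')$ of order $t+2$, with a fixed gap $\gamma$ and error $o(1)$. Their marginals $\mu$ and $P$ satisfy (3).

Let $h$ have loss within $\gamma/4$ of optimal for $D'$. Take a $\theta$-cover of $\mathcal H$ under $\mu$, where $\theta=\eta\gamma/8$, and let $c$ be its member nearest to $h$. Every fixed member $f$ of the cover has $\mathbb E(L_{D'}(f)-L_D(f))^2=o(1)$, and the cover has bounded size. Hence
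$$\mathbb EP(\mathrm{Dis}(h,c))\ge\mathbb E\big[L_{D'}(c)-L_{D'}(h)\big]\ge3\gamma/4-o(1).$$
So for some deterministic $h_0$, the event
$$E=\{c=h_0\ \text{ and }\ P(\mathrm{Dis}(h,h_0))\ge\gamma/4\}$$
has probability at least $\gamma/(4\,\mathrm{Cov}(\theta))$.

Apply Claim 4.6 with $w=\mathbb 1_{\mathrm{Dis}(h,h_0)}$ and $\kappa=\frac\eta2(\gamma/4)^t$. Let $p$ and $\bar\mu$ be the normalizations of $wP$ and $\bar w\mu$. Condition on $E'$, and reweight the outcomes in proportion to $\|wP\|^t$.

Under this law, $\mathbb Ep^t$ is the normalization of $\mathbb E[(wP)^t\mid E']$, a measure of mass at least $(\gamma/4)^t$. Therefore
$$\|\mathbb Ep^t-\bar\mu^t\|\le2\kappa/(\gamma/4)^t=\eta.$$
Comparing masses gives $\|\bar w\mu\|\ge\gamma/8$. On $E'$ we thus have $\bar\mu(\mathrm{Dis}(h,h_0))\le8\theta/\gamma=\eta$. This is a $(t,\eta)$-design. ∎

**Corollary 4.7.** *Fix a base class. Suppose that for one $\alpha\ge1$ and one $\varepsilon\le1/16$, the classes $\mathcal H^{\oplus d}$ can be $\alpha$-PAC verified, even improperly, with $o(d^{2/3})$ samples. Then for every $\varepsilon>0$ they can be properly 1-PAC verified with $O(d^{3/4})$ samples and an informed prover.*

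*Proof.* Claims 4.3 and 2.7 force $\mathrm{des}(\mathcal H)=1$, so $r_1\le4$. Apply Claim 2.4. ∎

## 5 Separation Between 2-PAC and 1-PAC Verification

Define $r^*(\alpha)$ to be 4 for $1\le\alpha<4/3$, to be 3 for $4/3\le\alpha<2$, and to be 2 for $\alpha\ge2$.

**Theorem 5.1.** *There are a base class $\mathcal H^*$ and finite base classes $\mathcal G_d$, all of VC dimension at most 6, such that for every $\alpha\ge1$ and every $\varepsilon$ small enough in terms of $\alpha$:*

*(i) With an informed prover, $\alpha$-PAC verification of $(\mathcal H^*)^{\oplus d}$ takes $\Theta(d^{1-1/r^*(\alpha)})$ verifier samples.*

*(ii) The same bound holds for $\mathcal G_d^{\oplus d}$, and is attained with a prover that uses $\mathrm{poly}(d)$ samples.*

*The protocols are proper. The lower bounds hold even for improper protocols with informed provers.*

### 5.1 Construction of the Class

Let $K$ be a large power of 2. Set $n=2^{K^3}$, $T=K^6$ and $q=n^{4-K}$. On a set $V_K$ of $n$ vertices, take a random graph with edge probability $1/4$. Independently, *select* each $K$-subset with probability $q$. A *block* is a selected set that is a clique. The class $\mathcal H_K$ consists of the zero function and the indicators of blocks.

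Let $A$ be the adjacency matrix with ones on the diagonal, and let $J=A-1/4$ entrywise.

**Claim 5.2.** *For all large $K$, the following hold together with positive probability.*

**P1.** *Prescribe $a$ neighbors and $b$ non-neighbors, all distinct, with $a+b\le4K$. The number of other vertices obeying the prescription is $(1\pm K^{-2})\,n\,(1/4)^a(3/4)^b$.*

**P2.** *Let $S,S'$ be disjoint, with $|S|+|S'|\le3$, where $S$ is a clique with no edge to $S'$. Among the $K$-cliques that contain $S$, avoid $S'$ and have no edge to $S'$, a $(1\pm1/K)q$ fraction are blocks.*

**P3.** *If $|U|,|U'|\le T$, then $|\sum_{x\in U,\,y\in U'}J(x,y)|\le T^2/K$.*

**P4.** *If $|U|\le2T$, then the sum of $|C\cap U|$ over blocks $C$ with $|C\cap U|\ge6$ is at most $5|U|$.*

*Proof.* For P1, each count is binomial with mean at least $\sqrt n$. Apply the Chernoff bound and a union bound over at most $(2n+1)^{4K}$ prescriptions.

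Fix a graph satisfying P1. Each case of P2 involves at least $(n4^{-4K}/2)^{K-3}/K!$ cliques, so the expected number selected is at least $\sqrt n$. The Chernoff bound handles all $O(n^3)$ cases.

For P3, the diagonal contributes at most $T$. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-T^2/(8K^2))=2\exp(-TK^4/8)$. There are only $\exp(O(TK^3))$ pairs.

For P4, count choices of a set $U$ of size $u$ and distinct selected sets meeting it in $s_1,\dots,s_j\ge6$ points, with $\sum_is_i=s$. Since $j\le s/6$, their expected number is at most
$$n^u\,2^su^s\,n^{-s/3}\le n^{u-s/4}.$$
The sum over $1\le u\le2T$ and $s>5u$ is $o(1)$. ∎

Fix such an outcome for each large $K$. Let $\mathcal H^*$ be the union of the classes $\mathcal H_K$, extended by zero to the disjoint union of the sets $V_K$. Let $\mathcal G_d=\mathcal H_K$ for the least available $K\ge d^2$.

A shattered set of 7 points would lie in a single $V_K$ and have seven traces of size 6. As $42>35$, this contradicts P4. So all these classes have VC dimension at most 6.

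### 5.2 Forgeries of Orders 2 and 3

Put $\kappa_2=1/2$, $\kappa_3=1/4$ and $\kappa_4=0$.

**Claim 5.3.** *For $t\in\{2,3\}$ there is a mixture $p$ on $V_K$ that always gives mass $\kappa_t$ to some block and satisfies $\|\mathbb Ep^t-\mu^t\|=O(1/K)$, where $\mu$ is uniform.*

*Proof.* Let $F$ be the disjoint union of a $K$-clique and a second graph. For $t=2$, the second graph consists of $K$ isolated vertices. For $t=3$, it is a $K$-regular bipartite graph on $3K$ vertices.

Up to $O(1/K)$, the edge density of $F$ is $1/4$. For $t=3$, its density of two-edge paths is $1/16$, because all degrees are $K$ or $K-1$. Its triangle density is $1/64$, because all triangles lie in the clique. By inclusion-exclusion and P1, the adjacency pattern of $t$ random vertices has the same law in $F$ as in $V_K$, up to $O(1/K)$.

Choose a uniformly random induced embedding of $F$ that maps the clique onto a block. Let $p$ be uniform on the image.

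Fix $t$ distinct vertices of $F$, and count the embeddings that send them to given distinct targets with the same pattern. First choose the block, using P1 to count the eligible cliques and P2 for the fraction selected. Then order its remaining vertices, and place the rest of $F$ one vertex at a time using P1. The count is positive, and is independent of the targets up to a factor $1\pm O(1/K)$.

So the image of the tuple is within $O(1/K)$ of uniform among tuples with its pattern. Finally, $t$ draws repeat a vertex with probability $O(1/K)$. ∎

### 5.3 Certificates of Orders 2, 3 and 4

**Claim 5.4.** *Let $r\in\{2,3,4\}$ and $\gamma\in(0,1)$. Let $\mathcal H$ be $\mathcal H^*$ or some $\mathcal H_K$. Every $D$ has an order-$r$ certificate, bounded in terms of $\gamma$ alone, with value at least $(1-\kappa_r)L_D(\mathcal H)-O(\gamma)$. For $\mathcal H_K$ with $K\ge\gamma^{-5}$, it can be produced from $\mathrm{poly}(K/\gamma)$ samples, attaining this value with probability $1-\gamma$.*

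*Proof.* We treat the heavy points and the light points separately.

**The claimed distribution.** Let $\hat D$ be $D$ itself or the empirical distribution. Let $U$ contain all of $V_K$ when $K<\gamma^{-5}$. For larger $K$, let it contain the points of $V_K$ with $\hat D$-mass at least $1/(2T)$. Put $\Lambda=(\mathcal X\setminus U)\times\{1\}$.

To bound the value we assume two things:

- Every point of $V_K\setminus U$ has true mass at most $1/T$.
- $\hat D$ is within $\gamma^4$ of $D$ on $\Lambda$ and on all subsets of $U\times\{0,1\}$.

Both hold for $\hat D=D$. In the sampling case they hold with probability $1-\gamma$, by Fact 1.2 for sets of at most $4T$ examples together with the set of all positive examples. Validity of the certificate will not depend on these assumptions.

**Heavy points.** Consider a component with $K\ge\gamma^{-5}$, and delete its points of $U$ one at a time. Call a block *rich* if it contains at least 6 of the remaining points. By P4, we can always delete a point lying in at most 5 rich blocks. Assign the point to those blocks.

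A *piece* is a singleton in this component's part of $U$, or the set of points assigned to one block. Each point is in at most 6 pieces. Each set $C\cap U$ is a disjoint union of at most 6 pieces.

With accuracy $\gamma$, pin the following sets at their $\hat D$-masses:

- $U\times\{1\}$ and $\Lambda$.
- $E\times\{0\}$ and $E\times\{1\}$, for each of the at most $6\gamma^{-4}$ pieces $E$ of $\hat D$-mass at least $\gamma^4$.
- The same two sets for each block $E$ of the finitely many components with $K<\gamma^{-5}$.

For the other pieces, use the single order-2 penalty $\gamma^{-2}\sum_ED'(E\times\{0,1\})^2$. Its kernel is at most $6\gamma^{-2}$. The total cost so far is $O(\gamma^2)$.

Let $\ell_{D'}(h)$ be the $D'$-mass of errors of $h$ at points of $U$. If these penalties are at most 1, then $D'$ and $\hat D$ differ by at most $\gamma$ on each labeled piece. Hence $\ell_{D'}(h)\ge\ell_{\hat D}(h)-13\gamma$ for every $h$.

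Put $\hat\ell=\inf_h\ell_{\hat D}(h)$ and $\hat\lambda=\hat D(\Lambda)$. Let $\rho'$ be the restriction of $D'$ to $\Lambda$, viewed as a measure on vertices, and let $z=\sup_C\rho'(C)$ over blocks. Then
$$L_{D'}(\mathcal H)\ge\hat\ell+\hat\lambda-z-14\gamma.\tag{5}$$
Under $D$, a block has mass at most $K/T\le\gamma$ outside $U$, so
$$L_D(\mathcal H)\le\hat\ell+\hat\lambda+O(\gamma).\tag{6}$$

**Light points.** Extend $A$ and $J$ by zero between components, and let $\rho$ be the restriction of $D$ to $\Lambda$. The extreme points of $\{a:0\le a_x\le1/T,\ \sum_xa_x\le1\}$ are the vectors $\mathbb 1_S/T$ with $|S|\le T$. So P3 bounds the cut norm of $J$ under $\rho$ by $1/K$ on each component. Summing over powers of 2 gives
$$\|J\|_\square\le2\gamma^5.\tag{7}$$
We bound $z$ in three ways.

*Order 2.* Blocks are cliques, so $z^2\le\langle A,\rho'^2\rangle$. With $a=\hat\lambda/2+\gamma$,
$$z\le\frac{\langle A,\rho'^2\rangle}{2a}+\frac a2.$$
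The right side is a nonnegative polynomial of order 2 in $D'$. By (7), its value at $D$ is at most $\hat\lambda/2+O(\gamma)$.

*Order 3.* Add the penalty
$$\gamma^{-3}\int\Big(\int J(x,y)\,d\rho'(y)\Big)^2d\rho'(x),$$
which costs $O(\gamma)$ by (7). Suppose some block has $\rho'(C)>\hat\lambda/4+2\gamma$. For $x\in C$ the inner integral is at least $\rho'(C)-\|\rho'\|/4>\gamma$, since $\Lambda$ is pinned. The penalty then exceeds 1. So we may use the bound $z\le\hat\lambda/4+2\gamma$.

*Order 4.* Add the penalty $\gamma^{-4}C_4(J;\rho')$, which costs $O(\gamma)$ by (7) and Fact 1.4. If it is at most 1, then $J$ has operator norm at most $\gamma$ on $L^2(\rho')$. Testing on $\mathbb 1_C$ gives $\frac34\rho'(C)^2\le\gamma\rho'(C)$, so $z\le4\gamma/3$.

In each case, substitute the bound on $z$ into the right side of (5) to define $\psi$. Then $\psi(D')\le1$ always, and the rule of Section 3.1 gives a certificate. Its value at $D$ is at least $\hat\ell+(1-\kappa_r)\hat\lambda-O(\gamma)$. Inequality (6) completes the proof. ∎

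### 5.4 Proof of Theorem 5.1

For $r=2,3,4$, the number $1/(1-\kappa_r)$ equals $2$, $4/3$ and $1$, respectively. So Claims 5.4 and 2.4 give the upper bounds. For (ii), the certificate bound does not depend on $K$, and $N=\mathrm{poly}(d)$.

For the lower bounds, let $t\in\{2,3\}$ satisfy $\alpha(1-\kappa_t)<1$, and work in the component with the least $K\ge d^2$. Let $D$ be uniform on $V_K\times\{0,1\}$. Under $D'$, with equal probability draw a positive example from the mixture $p$ of Claim 5.3, or a negative example uniformly from $V_K$. Then
$$\|\mathbb ED'^t-D^t\|=O(1/d^2),\qquad L_{D'}(\mathcal H_K)\le\frac{1-\kappa_t}2+\frac Kn.$$
For large $d$ this is a plain forgery with fair-coin labels and gap $(1-\alpha(1-\kappa_t))/4$, for both $\mathcal H^*$ and $\mathcal G_d$. Claim 2.7 gives $\Omega(d^{2/3})$ for $\alpha<2$ and $\Omega(d^{3/4})$ for $\alpha<4/3$. The order-1 forgery from the proof of Theorem 2.3 gives $\Omega(\sqrt d)$ for every $\alpha$. ∎

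In particular $r_\alpha(\mathcal H^*)=r^*(\alpha)$ and $\mathrm{des}(\mathcal H^*)=1$. So neither additive constant in Theorem 4.2, nor the exponent $3/4$ in Corollary 4.7, can be improved.

## 6 Directions for Future Work

The upper bound in Theorem 4.2 is proved only for informed provers. It would be interesting to find a dimension that similarly controls $r^{\rm s}_\alpha$, and to learn how much slack can save in that model.

Our bounds fix the base class and the accuracy before $d$ grows, and the proof of Theorem 4.2 gives no useful dependence on $\varepsilon$. A quantitative version might explain which exponents arise when the base class grows with $d$.

Finally, Protocol 1 is simple once its certificates can be recognized and evaluated. We do not know for which base classes certificates of the least order can also be found and checked in polynomial time.
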